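\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Ins}{\mathrm{Ins}}

\begin{document}

\title{Competitive Caching with Coverage Overlaps: A Memory Threshold at Factor Three for Dense Regular Networks of Discs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article compares per-request caching in wireless networks with a centralised schedule that knows all future demands. Coverage cells overlap, objects are stored whole, the request sequence is arbitrary but fixed in advance, and the cost is the number of misses plus insertions. The online policy has $K$ slots per station and the schedule has $h$. For planar networks of bounded density and range, we give a randomised policy, using only local messages, whose competitive ratio is bounded independently of the sizes of the network, the caches and the catalogue. It needs $K\geq(1+\eps)h$, and $h$ above a bound that depends on $\eps$ and the density. We then consider dense regular networks, such as the square lattice, with disc cells and mean coverage number $m\to\infty$. For fixed $K/h$ strictly between $1$ and $3$, and $h$ at least a constant times $\log m$, the best competitive ratio is $\Theta(\log m)$. For fixed $K/h>3$ it is $O(1)$. The lower bound also applies to centralised online policies. The threshold is $3$ for every convex cell except the parallelogram, for which it is $4$.
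\end{abstract}

\begin{IEEEkeywords}
Wireless, Cache, Multi-coverage, Competitive analysis, Resource augmentation, Covering number.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{user} who lies in the cells of $m$ stations can download from $m$ caches. A controller that knows the demands can use all of this memory, by deciding which objects to replicate and which to spread among neighbours. Demands at the wireless edge are hard to predict, however, and the stations are many. One would like the same benefit from decisions that are taken locally, as requests arrive.

Giovanidis and Avranas \cite{GA} proposed the spatial multi-LRU policies for this purpose. After a miss, multi-LRU-One stores the object in one covering station, and multi-LRU-All stores it in every covering station. Their simulations show that such rules can approach centralised policies, and that the better number of replicas depends on the traffic and on the memory. Two questions arise. Can a distributed per-request policy keep up with a centralised one under \textit{every} traffic pattern? And how much replication does it need in order to do so?

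For an isolated cache the first question has a classical answer. LRU with $K$ slots stays within a factor $K/(K-h+1)$ of any paging schedule with $h$ slots \cite{ST}. A small fraction of extra memory thus gives a guarantee that depends neither on the traffic nor on the cache size. In this work we prove a guarantee of this kind for overlapping cells in the plane. For dense regular networks we also find how it must deteriorate with the overlap, and the memory factor at which this deterioration stops.

\subsection{Related research}

\textit{Single Cache:} Competitive analysis with extra memory is due to Sleator and Tarjan \cite{ST}. With equal memories, randomised policies lose a factor logarithmic in the cache size \cite{Fiat}. Blum, Burch and Kalai \cite{BBK} give bounds in which the misses of the offline schedule have a coefficient close to one. Our bounds take this form.

\textit{Multiple Caches:} Optimal placement under known popularities is formulated in \cite{Femto}. For stationary traffic, it can be reached by Gibbs sampling with estimated popularities \cite{CBK}. Descendants of multi-LRU are shown to be locally \cite{LN} and globally \cite{Swiss} optimal, again for stationary traffic, under the Che approximation and one further approximation. For arbitrary traffic, \cite{Paschos,Lead} bound the regret with respect to a \textit{static} placement.

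\textit{Competitive Analysis:} Two works are closest to ours. Chrobak et al.\ \cite{Chrobak} study paging where each request names the slots that may serve it, which includes our model. With equal memories they obtain the ratio $O(k^2|\mathcal{S}|)$. Here $k$ is the number of slots in the whole network and $\mathcal{S}$ is the family of requestable sets. The algorithm of Bhattacharya et al.\ \cite{CPB} gives the ratio $O(\eps^{-1}\log(m/\eps))$ with memory factor $1+\eps$, when at most $m$ stations cover a user and may store \textit{fractions} of objects. Their roundings for set cover enlarge the solution by a logarithmic factor or by a factor of order $m$. For a single object and no capacities, the problem becomes online hitting set, where logarithmic bounds for discs are known \cite{ES,BGK}. We know of no earlier bound for whole objects, at memory factor $1+\eps$, that is independent of both the network and the cache size.

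\textit{Tools:} We cut the plane in the manner of \cite{HM}, using random radii as in \cite{LS}. The learning rule is a variant of the share algorithms of Herbster and Warmuth \cite{HW}, with lazy sampling as in \cite{GVW}. Charging rent for memory follows Young \cite{Young}. Capacities are enforced by the algorithmic local lemma \cite{MT,HSS}. The lower bounds use the nested-search idea of \cite{ES}.

\subsection{Contributions}

Precise statements are given in Sec.~\ref{sec:model}. All results concern request sequences that do not depend on the random choices of the policy.

- \textit{Arbitrary placements:} We introduce a randomised local policy, called \textit{multi-Rent} (Sec.~\ref{sec:policy}). Suppose that the coverage range is at most $1$ and that each unit square has at most $d$ stations. If $K\geq(1+\eps)h$ and $h\geq C\eps^{-2}\log(2d/\eps)$, its competitive ratio is $O(\eps^{-5}d^2)$.

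- \textit{Dense regular networks:} For fixed $\eps$ and a fixed convex cell, the ratio improves to $O(\log m)$ under the same conditions on memory. It becomes $O(1)$, for every $h$, once $K\geq(I+\eps)h$ (Sec.~\ref{sec:dense}). Here $I$ is the number of cells needed to cover a slightly enlarged cell, and $I=3$ for discs.

- \textit{Matching lower bound:} If $K\leq(I-\eps)h$ and the service area is large enough, every online policy on such a network has ratio $\Omega(\eps\log m)$, even if it is centralised.

\textit{Scope:} Unlike multi-LRU, our policy exchanges messages between nearby stations, and it keeps bookkeeping data that are not counted as cache memory. Its constants are large. The results describe what is achievable, and they are not offered as a practical design.

\section{Caching and its Management}

Objects have equal size and the catalogue is unlimited. The traffic is a finite sequence of requests $(y_t,j_t)$, $t=1,2,\ldots$, where $y_t$ is a location in a service area $\Omega\subseteq\mathbb{R}^2$ and $j_t$ is an object. A request is a hit if some station covering $y_t$ stores $j_t$ when it arrives. Otherwise it is a miss. Caches start empty and may be changed before each request. Placing one object in one cache is an \textit{insertion}, and evictions are free. The cost is $\Miss+\Ins$, the number of misses plus the number of insertions, since both load the backhaul.

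(i) An \textit{online policy} has $K$ slots per station and acts on past requests and its own random choices. We call it \textit{local} if it consists of operations that each use only data kept within distance $O(1/\eps)$ of one point, where $\eps$ is the accuracy parameter. An operation is triggered by a nearby request or operation. All operations finish before the next request.

(ii) An \textit{offline schedule} has $h$ slots per station and may depend on the entire sequence. Its counts are $\Miss^*$ and $\Ins^*$. Every policy that prefetches according to known or estimated popularities is such a schedule.

A policy is \textit{$\rho$-competitive} if there is a constant $b$ such that $\E[\Miss+\Ins]\leq\rho(\Miss^*+\Ins^*)+b$ for every sequence and schedule. Our upper bounds have the stronger form
\begin{equation}\label{eq:goal}
\E[\Miss+\Ins]\leq(1+\eps)\,\Miss^*+\rho\,\Ins^*,
\end{equation}
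again for every sequence and schedule.

Two examples set the scale. In both, all requests come from one point covered by $m$ stations.

$\bullet$ \textbf{Equal memories:} For $K=h$ the example is classical paging with $mh$ slots, so $\rho=\Omega(\log(mh))$ \cite{Fiat}. A bound independent of $h$ therefore needs extra memory.

$\bullet$ \textbf{multi-LRU:} Let the requests cycle through $K+1$ objects. Then multi-LRU-All always misses, and so does multi-LRU-One with insertion at the closest station. If $K<mh$, a schedule pays only $K+1$ in total. Neither policy is competitive below the memory factor $m$.

\section{Network Model and Results}\label{sec:model}

\textit{Wireless multi-coverage:} Lengths are scaled so that each station covers a subset of the closed unit disc around it. A \textit{$\delta$-square} is a half-open square of the grid $\delta\mathbb{Z}^2$, and a \textit{unit square} is a $1$-square. Throughout, $0<\eps\leq1$ and logarithms are natural.

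\begin{theorem}\label{th:any}
There is an absolute constant $C$ with the following property. Let each unit square contain at most $d$ stations, with cells of any shape. If $K\geq(1+\eps)h$ and $h\geq C\eps^{-2}\log(2d/\eps)$, then a local policy satisfies (\ref{eq:goal}) with $\rho=C\eps^{-5}d^2$.
\end{theorem}

\textit{Regular networks:} Now let the station at $x$ cover $x+\cell$. The cell $\cell$ is a fixed compact convex set, which contains a disc of radius $r_0>0$ about the origin. The Boolean model of \cite{GA} is the case where $\cell$ is the unit disc.

We call the network \textit{regular with density $\lambda$} if the following holds for every power of two $\delta\in[\lambda^{-1/5},1]$. Each $\delta$-square within distance $10$ of $\Omega$ contains between $(1-\delta)\lambda\delta^2$ and $(1+\delta)\lambda\delta^2$ stations. The mean coverage number is $m=\lambda|\cell|$, where $|\cell|$ is the area. Both placements of \cite{GA} are regular when they are dense.

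- A \textit{square lattice} has between $(\delta\sqrt\lambda-1)^2$ and $(\delta\sqrt\lambda+1)^2$ points in a $\delta$-square. For large $\lambda$ it is regular, whatever $\Omega$ is.

- A \textit{Poisson process} violates the condition in a given square with probability at most $2\exp(-\lambda^{1/5}/3)$, by the Chernoff bound. If $\Omega$ is a square of area at most $\exp(\lambda^{1/6})$, the process is regular with probability tending to one as $\lambda\to\infty$.

\textit{Covering number:} Let $I$ be the least number of translates of $\cell$ that cover $r\cell$ for some $r>1$. By Levi's theorem \cite{Levi}, $I=4$ for a parallelogram and $I=3$ for every other planar convex body.

\begin{theorem}\label{th:dense}
There are $C,c>0$ depending only on $\cell$, and $\lambda_0$ depending only on $\cell$ and $\eps$, such that every regular network with density $\lambda\geq\lambda_0$ has the following properties.

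(a) If $K\geq(1+\eps)h$ and $h\geq C\eps^{-2}\log m$, a local policy satisfies (\ref{eq:goal}) with $\rho=C\eps^{-8}\log m$.

(b) If $K\geq(I+\eps)h$, a local policy satisfies (\ref{eq:goal}) with $\rho=C\eps^{-9}$.

(c) If $K\leq(I-\eps)h$ and $\Omega$ contains an axis-parallel square of side $300/\eps$, no online policy is $\rho$-competitive with $\rho<c\,\eps\log m$.
\end{theorem}

\textit{Hit probability:} Consider $n$ stations and a centralised policy that reloads its caches once per period. Suppose that a period contains $n\nu$ requests. Then $\Ins^*\leq nh$ per period, and over any whole number of periods (\ref{eq:goal}) gives
\[
1-P_{hit}\leq(1+\eps)(1-P^*_{hit})+\rho h/\nu .
\]
This holds whatever the spatial and temporal locality of the traffic, and even if the centralised policy predicts the demands perfectly. Against a static placement, the last term vanishes in the long run.

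\section{Multi-Rent under Arbitrary Traffic}\label{sec:policy}

We prove one statement that yields all three upper bounds. Its caches are called \textit{sites}, because later a site will be a group of stations. Each site serves a subset of the closed unit disc around it, and each unit square has at most $d$ sites.

Let $1\leq s\leq d$ be an integer and let $h$ be real. An \textit{$(h,s)$-reference} is a random offline schedule with two properties at each request. The \textit{expected} number of objects at each site is at most $h$. No object is stored at more than $s$ sites of one unit square.

\begin{proposition}\label{pr:core}
There is an absolute constant $C$ such that, if $K\geq(1+\eps)h$ and $h\geq C\eps^{-2}\log(2d/\eps)$, a local policy has expected cost at most
\[
(1+\eps)\,\E[\Miss^*]+C\eps^{-5}s^2\log(ed/s)\,\E[\Ins^*]
\]
for every request sequence and every $(h,s)$-reference.
\end{proposition}

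Theorem~\ref{th:any} is the case $s=d$. The proof has three steps. First, each object gets its own random partition of the plane into tiles. Second, in each tile the object learns a distribution over placements, while crowded sites charge rent. Third, these distributions are turned into inventories of size at most $K$.

We fix the request sequence and consider only the objects that occur in it. We may take $K=\lceil(1+\eps)h\rceil$. The parameters are listed in Table~\ref{tab}.

\begin{table}[t]
\caption{Parameters of multi-Rent}\label{tab}
\centering
\begin{tabular}{|l|l|}
\hline
$\ell=\lceil 3200/\eps\rceil$ & spacing of the hubs\\
$S=s(4\ell+1)^2$ & bound on the size of a pattern\\
$\eta=\eps/(100S)$ & learning rate\\
$N=d(12\ell+1)^2$ & bound on the sites influenced by a hub\\
$G=625$ & number of neighbours of a hub\\
$B=2GNK/\eta$ & firing level of a counter\\
$\xi=\exp(-\eps^2h/18)$ & bound on an overflow probability\\
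\hline
\end{tabular}
\end{table}

\subsection{Random tiles}

Identify the unit squares with $\mathbb{Z}^2$. In this section, distance means the maximum norm between unit squares. The points of $\ell\mathbb{Z}^2$ are called \textit{hubs}. They serve only for bookkeeping, which nearby stations can carry out.

Each hub draws an independent radius, uniform on $\{\ell,\ldots,2\ell-1\}$. Each unit square joins the lexicographically first hub whose radius reaches it. A \textit{tile} is a hub together with the non-empty set of squares that join it. Let $p_\tau$ be the probability that the tile $\tau$ occurs. A site is \textit{near} $\tau$ if the $3\times3$ block of unit squares around it meets $\tau$. Every site that serves a point of $\tau$ is near $\tau$.

\begin{lemma}\label{le:tiles}
For each location $y$ and each site $i$,
\[
\sum_{\tau\ni y}p_\tau=1,\qquad\sum_{\tau:\ i\text{ near }\tau}p_\tau\leq1+\eps/8 .
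\]
\end{lemma}

\begin{IEEEproof}
The tiles that occur form a partition, which gives the equality. The second sum is the expected number of tiles meeting the block around $i$. This number is at most $9$. It is $1$ unless some radius reaches a part of the block but not all of it. For a given hub, this has probability at most $2/\ell$, and only the at most $25$ hubs within distance $2\ell$ matter. Hence the sum is at most $1+400/\ell$.
\end{IEEEproof}

Sites near a tile lie within $2\ell$ of its hub, and the tile of a hub is determined by the radii within $4\ell$ of that hub. Let $H(i)$ be the set of hubs within $6\ell$ of site $i$. Their radii determine which tiles occur near $i$. We have $|H(i)|\leq169\leq G$, and a hub belongs to $H(i)$ for at most $N$ sites.

\subsection{Learning with rent}

A \textit{pattern} of $\tau$ is a set of sites near $\tau$, with at most $s$ in each unit square. A pattern has at most $S$ sites, and $\tau$ has at most $(ed/s)^S$ patterns.

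For each object $j$ and each possible tile $\tau$, a \textit{learner} keeps a distribution $w=w_{j,\tau}$ on the patterns of $\tau$. Initially all its mass is on the empty pattern. Let $u$ be the uniform distribution on the patterns. On receiving a loss function $f$ with values in $\{0,1\}$, the learner suffers $\bar f=\sum_Xw(X)f(X)$ and replaces $w$ by
\begin{equation}\label{eq:update}
w'=(1-\eta f)\,w+\eta\bar f\,\big((1-\eta)w+\eta u\big).
\end{equation}
Nothing changes if $\bar f=0$. Put
\[
\Gamma=\eta^{-1}\log\big(1+(ed/s)^S/\eta\big)=O\big(\eps^{-5}s^2\log(ed/s)\big).
\]

\begin{lemma}\label{le:learn}
Let a learner receive losses $f_1,\ldots,f_k$. Let $Y_0=\emptyset,Y_1,\ldots,Y_k$ be patterns, with $Y_a\neq Y_{a-1}$ for $g$ indices $a$. Then
\[
(1-2\eta)\sum_a\bar f_a\leq(1+\eta)\sum_af_a(Y_a)+\Gamma g .
\]
\end{lemma}

\begin{IEEEproof}
Let $\theta$ be $\eta$ divided by the number of patterns, and follow the quantity $\log(w(Y)+\theta)$. It starts at its largest possible value, $\log(1+\theta)$. A change of $Y$ lowers it by at most $\log(1+1/\theta)\leq\eta\Gamma$. By (\ref{eq:update}),
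\[
w'(Y)+\theta\geq(w(Y)+\theta)(1+v),
\]
where $v=\eta((1-\eta)\bar f-f(Y))$. We have $|v|\leq\eta\leq1/2$, so $\log(1+v)\geq v-v^2$. Also $v^2\leq\eta^2(\bar f+f(Y))$. An update therefore raises the quantity by at least $\eta((1-2\eta)\bar f-(1+\eta)f(Y))$. Its total change is not positive, which proves the claim.
\end{IEEEproof}

The \textit{load} of site $i$ is
\[
L_i=\sum_{j,\tau}p_\tau\,w_{j,\tau}(\{X:i\in X\}).
\]
Request $t$ starts \textit{round} $t$, which consists of two actions.

$\bullet$ \textbf{Demand:} Each learner $(j_t,\tau)$ with $y_t\in\tau$ receives the loss that equals $1$ on the patterns with no site serving $y_t$, and $0$ on the others.

$\bullet$ \textbf{Rent:} While some site has $L_i>(1+\eps/2)h$, one such site, chosen by a fixed rule, charges rent. Every learner $(j,\tau)$ with $i$ near $\tau$ then receives the loss $f(X)=\mathbf{1}\{i\in X\}$.

These actions are deterministic. Let $M$ be the sum of $p_\tau\bar f$ over all learners and demands, and let $R$ be the same sum over rent charges. A charge at $i$ adds $L_i>(1+\eps/2)h$ to $R$.

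Lemma~\ref{le:learn} with $Y\equiv\emptyset$ shows that $(1-2\eta)R\leq(1+\eta)t$ at every moment of round $t$. Hence each round ends, and at its end all loads are at most $(1+\eps/2)h$.

\begin{lemma}\label{le:frac}
For every $(h,s)$-reference,
\[
(1-3\eta)M+\Big(\frac\eps4-3\eta\Big)R\leq\E[\Miss^*]+3\Gamma\,\E[\Ins^*].
\]
\end{lemma}

\begin{IEEEproof}
During round $t$, compare learner $(j,\tau)$ with the set of sites near $\tau$ at which the reference stores $j$ when request $t$ arrives. This set is a pattern. Multiply Lemma~\ref{le:learn} by $p_\tau$, sum over the learners and take expectations. Lemma~\ref{le:tiles} bounds the terms on the right.

The demand losses of the comparison patterns sum to $\E[\Miss^*]$. Their loss at one rent charge is at most $(1+\eps/8)h$. Since $(1+\eps/8)/(1+\eps/2)\leq1-\eps/4$, their rent losses sum to at most $(1-\eps/4)R$. Each insertion or eviction changes patterns of total weight at most $9/8$, and there are no more evictions than insertions. Thus
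\begin{align*}
(1-2\eta)(M+R)\leq{}&(1+\eta)\big(\E[\Miss^*]+(1-\tfrac\eps4)R\big)\\
&+3\Gamma\,\E[\Ins^*].
\end{align*}
Divide by $1+\eta$ and use $(1-2\eta)/(1+\eta)\geq1-3\eta$.
\end{IEEEproof}

\subsection{From distributions to inventories}

Independent sampling would respect each capacity with high probability. That is not sufficient, because an object left out after a rare overflow may be requested arbitrarily often at no offline cost. We must repair every overflow without distorting the distributions much.

\textit{Samples:} A \textit{sample} of a learner is a random pattern $X$, initially empty, that evolves as follows. When a loss with $f(X)=1$ arrives, then with probability $\eta$ the pattern is redrawn from $(1-\eta)w+\eta u$. Otherwise it is kept. By (\ref{eq:update}), its law is always $w$. A loss causes a redraw with probability $\eta\bar f$.

\textit{Epochs:} Let $a_z(t)$ be the contribution to $M+R$, in round $t$, of the learners whose tile has hub $z$. The \textit{neighbours} of a hub are the $G$ hubs within $12\ell$ of it, including itself.

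Each hub has a counter, initially zero. In round $t$, the amount $a_z(t)$ is added to the counters of all neighbours of $z$. Then, while some counter is at least $B$, its hub \textit{fires}: the counter is set to zero, and $B/(2G)$ is added to each neighbour. A firing lowers the sum of the counters by at least $B/2$. The total number $V$ of firings therefore satisfies
\begin{equation}\label{eq:fire}
V\leq\frac{2G(M+R)}{B}=\frac{\eta(M+R)}{NK}.
\end{equation}

Let round $0$ be the empty initial state. The rounds in which $z$ fires cut time into \textit{epochs} of $z$. Each epoch begins with such a round or with round $0$. Epochs are deterministic. Over the rounds of an epoch other than its first, the counter of $z$ only grows and stays below $B$. During these rounds:

(E) The neighbours of $z$ fire fewer than $2G$ times, and their amounts $a_{z'}(t)$ sum to less than $B$.

\textit{Seeds:} Each hub has one \textit{seed} for each of its epochs. For every object $j$, the seed contains a radius and, for every possible tile $\tau$ of the hub, the whole trajectory of a sample of learner $(j,\tau)$. All these ingredients are independent.

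In round $t$, the seeds of the current epochs define a partition into tiles for each object. The \textit{proposed inventory} $\Xi_i(t)$ contains $j$ if, for some tile in the partition of $j$, the current sample at the end of round $t$ contains $i$. It depends only on the current seeds of $H(i)$. Round $t$ ends with a third action.

$\bullet$ \textbf{Repair:} While some site has $|\Xi_i(t)|>K$, redraw the current seeds of all hubs in $H(i)$. Afterwards, set each real inventory to $\Xi_i(t)$.

This completes the definition of multi-Rent. The policy is online, because it reads only the present value of each trajectory. To draw a new seed, it draws fresh radii and fresh samples from the present distributions $w$. Objects not yet requested have empty samples and need no data. Every action involves distances $O(\ell)$, so the policy is local.

For the analysis we use two published results, stated together.

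\begin{lemma}[Moser and Tardos \cite{MT}; Haeupler, Saha and Srinivasan \cite{HSS}]\label{le:lll}
Take finitely many independent variables and finitely many \textit{bad} events, each determined by a designated set of the variables. For an event $E$ determined by a set of variables, let $\mathcal{N}(E)$ be the set of bad events that share a variable with it. Suppose that numbers $x(A)\in(0,1)$ satisfy
\[
\PP(A)\leq x(A)\prod_{A'\in\mathcal{N}(A)\setminus\{A\}}(1-x(A'))
\]
for every bad event $A$. Draw all variables. Then repeatedly choose, by any rule, a bad event that holds, and redraw its variables. Each $A$ is chosen at most $x(A)/(1-x(A))$ times in expectation. The probability that $E$ holds at some moment is at most $\PP(E)\prod_{A\in\mathcal{N}(E)}(1-x(A))^{-1}$.
\end{lemma}

\begin{lemma}\label{le:round}
Under the hypotheses of Proposition~\ref{pr:core}, every repair ends almost surely, and
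\[
\E[\Miss]\leq(1+\eta)M,\qquad\E[\Ins]\leq4\eta S(M+R).
\]
\end{lemma}

\begin{IEEEproof}
The variables are the seeds. Only finitely many of them matter, since a learner stays at the empty pattern until it receives a demand. Below, $\PP$ refers to independent seeds, before any repair.

\textit{Bad events.} For each site $i$, divide the rounds into maximal intervals $J=[t_0,t_1]$ on which no hub of $H(i)$ changes epoch. Let $A_{i,J}$ be the event that $|\Xi_i(t)|>K$ for some $t\in J$. Its variables are the seeds used by $H(i)$ during $J$. Events of probability zero are discarded.

The size $|\Xi_i(t)|$ is a sum of independent indicators, one for each object, with mean at most $L_i\leq(1+\eps/2)h$. The Chernoff bound gives $\PP(|\Xi_i(t)|\geq K)\leq\xi$.

Suppose that the first overflow in $J$ occurs at $t>t_0$. Then some object enters $\Xi_i$ in round $t$ while at least $K$ others are present. For a given object, these two events are independent. An entry requires the redraw of a sample in a tile that occurs near $i$, so the expected number of entries is at most $\sum_{z\in H(i)}a_z(t)$. Hence
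\begin{equation}\label{eq:bad}
\PP(A_{i,J})\leq\xi\Big(\mathbf{1}\{t_0>0\}+\sum_{t_0<t\leq t_1}\sum_{z\in H(i)}a_z(t)\Big).
\end{equation}

\textit{Local condition.} Fix a seed of hub $z$. It influences at most $N$ sites. For each of them, $H(i)$ consists of neighbours of $z$. By (E) and (\ref{eq:bad}), the bad events that use this seed have total probability at most $N\xi(2G+B)\leq2N\xi B$. For any event $E$ that uses at most $G$ seeds, it follows that
\begin{equation}\label{eq:local}
\sum_{A\in\mathcal{N}(E)}\PP(A)\leq\frac{4G^2N^2K\xi}{\eta}\leq\frac\eta4 .
\end{equation}
The last step holds when $h\geq C\eps^{-2}\log(2d/\eps)$ with $C$ large, because $K\leq3h$ and both $N$ and $1/\eta$ are polynomial in $d/\eps$.

By (\ref{eq:local}), the choice $x(A)=2\PP(A)$ satisfies Lemma~\ref{le:lll}. Each repair step redraws the variables of a bad event that holds. The repairs of all rounds together are therefore an initial part of one run of the procedure in that lemma. We obtain two facts. An event $E$ that uses at most $G$ seeds ever holds with probability at most $(1+\eta)\PP(E)$. Also, by (\ref{eq:fire}) and (\ref{eq:bad}), the expected number of repair steps is at most
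\begin{equation}\label{eq:repairs}
4\sum_A\PP(A)\leq4\xi N(V+M+R)\leq8\xi N(M+R).
\end{equation}

\textit{Misses.} Consider the partition of $j_t$ at the end of round $t-1$, and its tile containing $y_t$. If request $t$ misses, the sample of this tile has no site serving $y_t$. This event uses at most $G$ seeds, and its probability under $\PP$ is the contribution of request $t$ to $M$. Summing over $t$ gives $\E[\Miss]\leq(1+\eta)M$.

\textit{Insertions.} First take the pairs $(i,t)$ such that no hub of $H(i)$ fires or has its seed redrawn in round $t$. An insertion of $j$ at $i$ then means that $j\in\Xi_i(t)\setminus\Xi_i(t-1)$ holds for the current seeds. This event uses at most $G$ seeds. A redrawn sample has at most $S$ sites, so the probabilities of these events under $\PP$ sum to at most $\eta S(M+R)$. The expected number of such insertions is at most $2\eta S(M+R)$.

Every other pair $(i,t)$ costs at most $K$ insertions. Firings account for at most $NKV\leq\eta(M+R)$ of these. A repair step affects at most $GN$ sites. By (\ref{eq:repairs}) and (\ref{eq:local}), repairs account for at most $8GN^2K\xi(M+R)\leq\eta(M+R)$ insertions in expectation. The three contributions sum to at most $4\eta S(M+R)$.
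\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:core}]
Since $\eta\leq\eta S=\eps/100$, Lemma~\ref{le:round} bounds the expected cost by $(1+\eps/20)M+(\eps/25)R$. This is at most $1+\eps$ times the left side of Lemma~\ref{le:frac}. The expected cost is therefore at most $(1+\eps)\E[\Miss^*]+6\Gamma\,\E[\Ins^*]$.
\end{IEEEproof}

\section{Dense Regular Networks}\label{sec:dense}

We now prove Theorem~\ref{th:dense}. Constants may depend on $\cell$, and $\lambda$ is large in terms of $\cell$ and $\eps$. Distances are Euclidean again. We may assume that the offline schedule uses only stations within distance $1$ of $\Omega$. By convexity, for every vector $v$ and every $r>0$,
\begin{equation}\label{eq:shift}
v+r\cell\subseteq(r+|v|/r_0)\,\cell .
\end{equation}
The next lemma is responsible for both sides of the threshold.

\begin{lemma}\label{le:geom}
There are $\kappa\in(0,1]$ and vectors $u_1,\ldots,u_I$ of length at most $3$ such that, whenever $0<2a\leq r$,
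\begin{equation}\label{eq:cover}
r\cell\subseteq\bigcup_{l=1}^I\big(au_l+(r-\kappa a)\cell\big).
\end{equation}
For every $r>1$, the set $r\cell$ has a finite subset that cannot be covered by $I-1$ translates of $\cell$.
\end{lemma}

\begin{IEEEproof}
By the definition of $I$, we have $(1+\kappa)\cell\subseteq\bigcup_l(u_l+\cell)$ for some $\kappa\in(0,1]$. By minimality each translate meets $(1+\kappa)\cell$, so $|u_l|\leq3$. For $x\in\cell$, write $(1+\kappa)x=u_l+x'$ with $x'\in\cell$. Then
\[
rx=au_l+(r-a-\kappa a)x+ax',
\]
which lies in $au_l+(r-\kappa a)\cell$ by convexity.

For the second claim, take a finite $\zeta$-net of $r\cell$, where $1+\zeta/r_0<r$. If $I-1$ translates of $\cell$ covered the net, then by (\ref{eq:shift}) as many translates of $(1+\zeta/r_0)\cell$ would cover $r\cell$. This contradicts the definition of $I$.
\end{IEEEproof}

\subsection{Memory factor above one}

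The idea is that a schedule never needs many replicas of an object in one unit square. A bounded number of random stations can replace them.

\begin{IEEEproof}[Proof of Theorem~\ref{th:dense}(a)]
Fix a power of two $\delta_0\leq r_0/2$. Every station covers its own $\delta_0$-square. Put $\beta=9/\delta_0^2$ and $s_0=\lceil12\beta/\eps\rceil$.

For each object $j$ and each unit square $Q$ used by the schedule, choose a \textit{blanket} once and for all. It consists of one uniformly random station from each of the $\beta$ squares of side $\delta_0$ in the $3\times3$ block around $Q$. It covers every point that a station of $Q$ covers.

Modify the schedule as follows. Whenever it has more than $s_0$ replicas of $j$ in $Q$, use the blanket in their place. This creates no new misses. Each insertion or eviction of the schedule causes at most $s_0$ insertions, so there are at most $2s_0\Ins^*$ in total. Each object now has at most $s=s_0+\beta$ replicas in a unit square.

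A unit square has at most $2\lambda$ stations. At any time, it therefore has at most $2\lambda h/s_0$ objects that use their blanket. A station lies in nine blocks, and it belongs to a given blanket with probability at most $2/(\lambda\delta_0^2)$. Its expected extra load is at most $4\beta h/s_0\leq\eps h/3$.

The modified schedule is thus a $((1+\eps/3)h,s)$-reference. Apply Proposition~\ref{pr:core} to the stations within distance $5$ of $\Omega$, with $d=\lceil2\lambda\rceil$ and accuracy $\eps/3$. This is allowed because $(1+\eps/3)^2\leq1+\eps$. The coefficient of $\Ins^*$ is $O(\eps^{-5}s^2s_0\log d)=O(\eps^{-8}\log m)$.
\end{IEEEproof}

\subsection{Memory factor above the threshold}

Once $I$ replicas can be afforded for each offline replica, exact station positions no longer matter. Nearby stations can then be pooled.

\begin{IEEEproof}[Proof of Theorem~\ref{th:dense}(b)]
Let $\delta$ be the largest power of two with $\delta\leq\min(\eps/20,\kappa r_0/6)$. For each $\delta$-square within distance $10$ of $\Omega$, create a site at its centre $z$. Give it $\hat K=K\lceil(1-\delta)\lambda\delta^2\rceil$ slots, located in the stations of the square. Declare that it serves $z+(1-\delta/r_0)\cell$. By (\ref{eq:shift}), each station of the square covers this set. A policy for the sites is therefore a policy for the stations, with no greater cost.

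Put $a=3\delta/(\kappa r_0)\leq1/2$, and let $v_l$ be a point of $\delta\mathbb{Z}^2$ closest to $au_l$. For a station $x$ in the square of $z$, (\ref{eq:shift}) and (\ref{eq:cover}) give
\begin{align*}
x+\cell&\subseteq z+(1+\delta/r_0)\cell\\
&\subseteq\textstyle\bigcup_l\big(z+au_l+(1-2\delta/r_0)\cell\big)\\
&\subseteq\textstyle\bigcup_l\big(z+v_l+(1-\delta/r_0)\cell\big).
\end{align*}
Replace each offline replica at $x$ by replicas at the $I$ sites $z+v_l$. This creates no new misses and uses at most $I\cdot\Ins^*$ insertions. A site receives replicas from at most $I$ squares, so it holds at most $\hat h=Ih(1+\delta)\lambda\delta^2$ objects. Since $I\leq4$,
\[
\hat K/\hat h\geq(1+\eps/4)(1-2\delta)\geq1+\eps/8 .
\]
Apply Proposition~\ref{pr:core} with accuracy $\eps/8$ and $s=d=\delta^{-2}=O(\eps^{-2})$. Its condition on $\hat h$ holds for large $\lambda$, for every $h\geq1$. The coefficient of $\Ins^*$ is $O(\eps^{-9})$.
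\end{IEEEproof}

\subsection{Memory factor below the threshold}

Here the requests for each object come from the cell of one hidden station, whose position is revealed one scale at a time. At each scale, an object with fewer than $I$ replicas cannot be ready for all continuations.

\begin{IEEEproof}[Proof of Theorem~\ref{th:dense}(c)]
Fix a power of two $b\geq16/(\kappa r_0)$ and put $a_k=b^{-k}$. Let $D$ be the largest integer such that $\delta=b^{-D-1}\geq\lambda^{-1/5}$. For large $\lambda$, we have $D=\Omega(\log m)$ and $\delta\leq\eps/100$.

Choose a square $W$ of side $A=\lceil200/\eps\rceil$, made of unit squares, whose $2$-neighbourhood lies in $\Omega$. For each $\delta$-square of $W$, create $h\lceil(1-\delta)\lambda\delta^2\rceil$ objects, and let their \textit{origin} $o_0$ be its centre. The number $F$ of objects is at least $(1-\delta)\lambda A^2h$.

\textit{Traffic.} Draw $l_1,\ldots,l_D$ independently and uniformly from $\{1,\ldots,I\}$. These indices are common to all objects. For each object, put $o_k=o_{k-1}+a_ku_{l_k}$. By Lemma~\ref{le:geom}, fix a finite set $P_k\subseteq(1+\kappa a_k/2)\cell$ that no $I-1$ cells cover. In stage $k=1,\ldots,D$, request each object at all points of
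\[
(o_{k-1}+P_k)\cap\big(o_k+(1-\kappa a_k/2)\cell\big).
\]
By (\ref{eq:cover}), given the past, each point of $o_{k-1}+P_k$ is requested with probability at least $1/I$. All these points lie within distance $2$ of $W$.

\textit{Offline cost.} Store each object at a station $x$ in the $\delta$-square containing $o_D$. The displacement $o_D-o_0$ is the same for all objects, so different origins lead to different squares. By regularity, all objects fit. For $1\leq k\leq D$,
\[
|x-o_k|\leq\frac{3a_k}{b-1}+\sqrt2\,\delta\leq\frac{8a_k}{b}\leq\frac{r_0\kappa a_k}{2}.
\]
By (\ref{eq:shift}), the station covers every request for its object. The schedule pays $F$ insertions and has no misses.

\textit{Online cost.} Only stations within distance $3$ of $W$ can cover a point of $o_{k-1}+P_k$. There are at most $(1+\delta)\lambda(A+6)^2$ of them. At the start of a stage, the fraction of objects with $I$ or more replicas in these stations is at most
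\[
\Big(1-\frac\eps4\Big)\frac{1+\delta}{1-\delta}\Big(1+\frac6A\Big)^2\leq1-\frac\eps8 .
\]
Each of the other objects has an uncovered point in $o_{k-1}+P_k$. That point is requested with probability at least $1/4$. If it is, the policy pays a miss or an insertion for this object during the stage. The expected cost of the $D$ stages is therefore at least $\eps FD/32$.

Repeat the construction with fresh indices as often as desired. Each repetition costs at most $F$ offline, and at least $\eps FD/32$ online in expectation. Averaging the definition of competitiveness over this random traffic gives $\rho\geq\eps D/32$.
\end{IEEEproof}

\subsection{Comparison with irregular placements}

The threshold needs a condition on the placement. The interval search of \cite{ES} shows that, without one, no constant memory factor removes the dependence on $d$ from Theorem~\ref{th:any}.

\begin{proposition}
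Let $\alpha\geq1$, $b=\lceil2\alpha\rceil$ and $d=b^D$. Place $d$ stations with unit disc cells at distinct points of a segment of length $1/2$, and let $\Omega=\mathbb{R}^2$. If $K\leq\alpha h$, every $\rho$-competitive online policy has $\rho\geq D/2$.
\end{proposition}

\begin{IEEEproof}
Every run of consecutive stations is exactly the set of stations covering some point. Label the stations in order by the strings of $\mathbb{Z}_b^D$. Create $h$ objects for each string $e$, and draw one uniform string $l\in\mathbb{Z}_b^D$. In stage $k$, request each object of string $e$ at a point covered exactly by the stations that agree with $e+l$ in the first $k$ digits.

Storing these objects at station $e+l$ costs $dh$ in total and avoids all misses. At the start of a stage, each of the at most $\alpha dh$ online replicas lies in the requested run of its object with probability at most $1/b$. Each stage therefore costs at least $dh/2$ in expectation. Repeat as in the previous proof.
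\end{IEEEproof}

\section{Conclusions}

In planar networks of bounded density and range, with caches that are not too small, a local per-request policy can follow any centralised schedule. It needs an arbitrarily small fraction of extra memory, and it pays a constant factor on the insertions of the schedule. In dense regular networks of discs this factor is logarithmic in the coverage number for memory factors strictly between one and three, and it is bounded above three. For worst-case traffic, this answers the question of replication raised by multi-LRU-One and -All. Three replicas for each offline replica spare the policy from learning which station is the right one, and fewer do not.

Several cases are left open. We have not determined the ratio at the threshold itself, or for very small caches below it. For arbitrary placements, the dependence on $d$ lies between $\log d$ and $d^2$. It is also unknown whether a rule as light as multi-LRU, with no messages between stations, can reach the same threshold.

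\end{document}
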